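\documentclass[11pt,reqno]{amsart}
\usepackage{amssymb,amsmath}
\newcommand{\df}{:=}
\newcommand{\transp}{^{\mathsf{T}}}
\newcommand{\E}{\mathrm{e}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\Rd}{\mathbb{R}^{d}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ophi}{\overline{\varphi}}
\DeclareMathOperator{\tr}{tr}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title[Relative Value Iteration via the Maximum Principle]
{Relative Value Iteration for Stochastic Differential Games
via the Maximum Principle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Arapostathis, Borkar and
Suresh Kumar on the convergence of relative value iteration for
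zero-sum stochastic differential games.
The hypotheses are theirs: a locally nondegenerate diffusion controlled
through its drift, a uniform geometric Lyapunov condition, and a payoff
and an initial condition dominated by the Lyapunov function.
We obtain the solution from Dirichlet problems on expanding balls,
within the class where the original theorem takes it to be unique.
Convergence then follows by calculus from one explicit barrier in two
space variables, with an exponential rate in the weighted supremum norm.
\end{abstract}

\maketitle

\section{Introduction}
This paper gives an elementary proof of \cite[Theorem~3.1]{ABK}, which
states that, under uniform geometric stability, the relative value
iteration for a zero-sum stochastic differential game converges to a
solution of the ergodic Isaacs equation.
The scheme goes back to \cite{White} for Markov chains and to \cite{AB}
for controlled diffusions.

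The proof in \cite{ABK} studies $\omega$-limit sets, using stochastic
representations, H\"older estimates uniform in time, and lower bounds on
hitting probabilities from Harnack theory.
For one controller and bounded, uniformly elliptic noise, \cite{AP}
obtains an exponential rate for a modified scheme by verifying a
minorization condition and applying the Harris theorem of \cite{HM}.
The rate for games is left there for future work.
A related approach to Bellman equations, through Harnack's inequality,
appears in \cite{ZZ}.
Our convergence argument needs none of these tools, only the first and
second order conditions at a maximum.
Its closest predecessors are \cite{Porretta} and \cite{EGZ}, and
Remark~\ref{R-credit} says what is taken from them.

Section~2 states the model and the assumptions.
Section~3 constructs the solution and the barrier, and proves that this
solution converges exponentially.
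It is the solution considered in \cite{ABK}, as explained in
Remark~\ref{R-ident}.
Section~4, which is not needed for the convergence proof, shows that the
same barrier yields a solution of the ergodic equation.
The only results we quote are textbook solvability and local estimates
on balls, and they are used only to show that solutions exist.

\section{Description of the Model}

\subsection{Dynamics and payoff}
For $i=1,2$, let $U_{i}$ be a compact metric space and $V_{i}$ the space
of probability measures on it. The state evolves in $\Rd$ according to
\begin{equation*}
\D X(t)\;=\;b\bigl(X(t),v_{1}(t),v_{2}(t)\bigr)\,\D t
+\sigma\bigl(X(t)\bigr)\,\D W(t)\,,
\end{equation*}
where $W$ is a $d$-dimensional Wiener process and $v_{i}(\cdot)$ is the
non-anticipative $V_{i}$-valued control of player $i$.
The long-run average of a running payoff $h(x,v_{1},v_{2})$ is maximized
by the first player and minimized by the second.
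Here $b$ and $h$ are the integrals against $v_{1}\otimes v_{2}$ of
continuous functions $\bar b$ and $\bar h\ge0$ on
$\Rd\times U_{1}\times U_{2}$.
We write $a\df\sigma\sigma\transp$, let $B_{R}$ be the open ball of
radius $R$ about the origin, and set
\begin{equation*}
Lf(x,v_{1},v_{2})\;\df\;b(x,v_{1},v_{2})\cdot\nabla f(x)
+\tfrac12\tr\bigl(a(x)\nabla^{2}f(x)\bigr)\,.
\end{equation*}

\smallskip
\noindent\emph{Assumptions on the Coefficients:}
\begin{itemize}
\item[(A1)]
$\bar b$, $\bar h$ and $\sigma$ are locally Lipschitz in $x$, uniformly
in the actions, and $\bar b$ and $\sigma$ grow at most linearly.
\item[(A2)]
On each ball $B_{R}$ we have $a\ge\kappa(R)I$ for some $\kappa(R)>0$.
\end{itemize}

\smallskip
\noindent\emph{Assumption on Stability:}
\begin{itemize}
\item[(A3)]
Some $\cV\in C^{2}(\Rd)$, with $\cV\ge1$ and compact sublevel sets,
satisfies
\begin{equation*}
L\cV\;\le\;k_{0}-2k_{1}\cV\,,\qquad h\;\le\;k_{2}\cV
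\qquad\text{on }\Rd\times V_{1}\times V_{2}\,,
\end{equation*}
where $k_{0}$, $k_{1}$, $k_{2}$ are positive constants.
\end{itemize}
The space $C_{\cV}(\Rd)$ consists of the continuous $f$ with
$\|f\|_{\cV}\df\sup|f|/\cV<\infty$.

\subsection{The ergodic game}
Define
\begin{equation*}
\cH f\;\df\;\min_{v_{2}\in V_{2}}\,\max_{v_{1}\in V_{1}}\,[Lf+h]\,,
\qquad
\cA f\;\df\;\max_{(v_{1},v_{2})\in V_{1}\times V_{2}}\,Lf\,.
\end{equation*}
The operator $\cA$ is subadditive and positively homogeneous, it is
unchanged when a constant is added to $f$, and $\cA f\le0$ at a local
maximum of $f$.
Taking the min-max in $Lf+h\le Lg+h+\cA(f-g)$ gives
\begin{equation}\label{E-HA}
\cH f-\cH g\;\le\;\cA(f-g)\,.
\end{equation}
The ergodic Isaacs equation is
\begin{equation}\label{E-Isaacs}
\cH\varphi^{*}\;=\;\beta\,,\qquad\varphi^{*}(0)\;=\;0\,,
\end{equation}
with $\beta\in\mathbb{R}$ and $\varphi^{*}\in C_{\cV}(\Rd)\cap C^{2}(\Rd)$.
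Throughout Section~3, $(\beta,\varphi^{*})$ is any solution of
\eqref{E-Isaacs}.
In particular it may be the one in \cite{ABK}, for which $\beta$ is the
value of the game.

\section{Convergence of the Relative Value Iteration}
Given $\varphi_{0}\in C_{\cV}(\Rd)\cap C^{2}(\Rd)$, the relative value
iteration and the value iteration are, respectively,
\begin{align}
\partial_{t}\varphi&\;=\;\cH\varphi-\varphi(t,0)\,,
&\varphi(0,\cdot\,)&\;=\;\varphi_{0}\,,\label{E-RVI}\\[3pt]
\partial_{t}\ophi&\;=\;\cH\ophi-\beta\,,
&\ophi(0,\cdot\,)&\;=\;\varphi_{0}\,.\label{E-VI}
\end{align}
Solutions and subsolutions are classical, that is, continuous for
$t\ge0$ and $C^{1,2}$ in the interior for $t>0$.
Since $\cH$ ignores additive constants, direct substitution shows, as in
\cite{AB}, that the mutually inverse formulas
\begin{equation}\label{E-link}
\begin{split}
\ophi(t,x)&\;=\;\varphi(t,x)
+\int_{0}^{t}\bigl(\varphi(s,0)-\beta\bigr)\,\D s\,,\\
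\varphi(t,x)&\;=\;\ophi(t,x)
+\int_{0}^{t}\E^{s-t}\bigl(\beta-\ophi(s,0)\bigr)\,\D s
\end{split}
\end{equation}
match the solutions of \eqref{E-RVI} with those of \eqref{E-VI}.
By \eqref{E-HA}, the error $\varPhi\df\ophi-\varphi^{*}$ satisfies
\begin{equation}\label{E-sub}
\partial_{t}\varPhi\;\le\;\cA\varPhi\,,\qquad
\partial_{t}(-\varPhi)\;\le\;\cA(-\varPhi)\,.
\end{equation}

We begin with the usual comparison principle, for the function
\begin{equation*}
\theta(t,x)\;\df\;\E^{-k_{1}t}\,\cV(x)
+\frac{k_{0}}{k_{1}}\bigl(1-\E^{-k_{1}t}\bigr)\,.
\end{equation*}

\begin{lemma}\label{L-comp}
Assume \textup{(A1)--(A3)}, and let $K>0$.
If $\partial_{t}w\le\cA w$ in $(0,T]\times B_{R}$, and $w\le K\theta$
both for $t=0$ and for $|x|=R$, then $w\le K\theta$ in
$[0,T]\times B_{R}$.
\end{lemma}

\begin{proof}
By (A3), $\partial_{t}\theta=\E^{-k_{1}t}(k_{0}-k_{1}\cV)>\cA\theta$.
At a positive maximum of $w-K\theta$ we would therefore have
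$\partial_{t}w\ge K\partial_{t}\theta>K\cA\theta\ge\cA w$.
\end{proof}

Next we record the routine construction of the solution.

\begin{lemma}\label{L-exist}
Assume \textup{(A1)--(A3)}.
For any $M>\|\varphi_{0}-\varphi^{*}\|_{\cV}$, equation \eqref{E-VI} has
a solution such that
\begin{equation}\label{E-growth}
|\ophi-\varphi^{*}|\;\le\;M\theta\qquad\text{on }[0,\infty)\times\Rd\,.
\end{equation}
\end{lemma}

\begin{proof}
In terms of $\varPhi$ the equation reads
$\partial_{t}\varPhi-\frac12\tr(a\nabla^{2}\varPhi)=F(x,\nabla\varPhi)$.
Here $F$ is locally Lipschitz, $F(x,0)=0$, and $F(x,\cdot\,)$ is globally
Lipschitz, uniformly for bounded $x$.
For such equations the linear $L^{p}$ and Schauder theory
\cite[Chapter~IV]{LSU} gives two standard facts.
First, the Cauchy--Dirichlet problem on $B_{n}$, with zero lateral data
and initial data in $C_{c}^{2}(B_{n})$, has a classical solution for all
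$t\ge0$.
Second, if a sequence of such solutions is locally uniformly bounded as
$n\to\infty$, with initial data locally bounded in $C^{2}$, then a
subsequence converges locally uniformly on $[0,\infty)\times\Rd$ to a
classical solution.

Take the initial data $\chi_{n}(\varphi_{0}-\varphi^{*})$, where
$\chi_{n}\in C_{c}^{\infty}(B_{n})$, $0\le\chi_{n}\le1$, and
$\chi_{n}=1$ on $B_{n-1}$.
The resulting solutions $\varPhi_{n}$ satisfy \eqref{E-sub}, so
$|\varPhi_{n}|\le M\theta$ by Lemma~\ref{L-comp}.
Now pass to the limit along a subsequence.
\end{proof}

The following barrier is the key to the proof.

\begin{lemma}\label{L-barrier}
Assume \textup{(A1)--(A3)}.
There are a continuous function $\cW$ on $\Rd\times\Rd$ and a constant
$\Lambda\ge1$ such that
\begin{equation}\label{E-W1}
\cV(x)+\cV(y)\;\le\;\cW(x,y)\;\le\;\Lambda\bigl(\cV(x)+\cV(y)\bigr)\,,
\end{equation}
and with the following property.
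If $f\in C^{2}(\Rd)$, and $f(x)-f(y)-\cW(x,y)$ attains its maximum at a
point with $x\ne y$, then at that point
\begin{equation}\label{E-W2}
\cA f(x)+\cA(-f)(y)\;\le\;-k_{1}\bigl(\cV(x)+\cV(y)\bigr)\,.
\end{equation}
\end{lemma}

\begin{proof}
Let $\rho(x,y)\df|x|^{2}+|x-y|$.
Choose $N\ge1$ so that $\rho\le N-1$ on the compact set
$S\df\{(x,y):k_{1}(\cV(x)+\cV(y))\le2k_{0}\}$.
With an exponent $m\ge\max\{3,2k_{0}\}$ to be fixed below, define
\begin{equation*}
\cW(x,y)\;\df\;\cV(x)+\cV(y)+\zeta\bigl(\rho(x,y)\bigr)\,,\qquad
\zeta(r)\;\df\;N^{m}-(N-r)_{+}^{m}\,.
\end{equation*}
Then \eqref{E-W1} holds with $\Lambda=1+N^{m}$.

Put $f_{1}\df f-\cV$ and $f_{2}\df-f-\cV$, so that the point in question
maximizes $f_{1}(x)+f_{2}(y)-\zeta(\rho(x,y))$.
We claim that at this point
\begin{equation}\label{E-claim}
J\;\df\;\cA f_{1}(x)+\cA f_{2}(y)\;\le\;-m\,(N-\rho)_{+}^{m-2}\,.
\end{equation}
This suffices.
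Indeed, by (A3) the left side of \eqref{E-W2} is at most
$J+2k_{0}-2k_{1}(\cV(x)+\cV(y))$, and \eqref{E-claim} gives
$J\le-2k_{0}$ if $(x,y)\in S$ and $J\le0$ otherwise.

If $\rho\ge N$, then $\zeta(\rho)$ takes its largest value at $(x,y)$.
So $x$ maximizes $f_{1}$, $y$ maximizes $f_{2}$, and $J\le0$.

Suppose that $\rho<N$. Then $x,y\in B_{2N}$, and $\zeta'>0>\zeta''$ at
$\rho$.
Let $\kappa\df\kappa(2N)$ and $\nu\df(x-y)/|x-y|$.
Below, $C$ denotes constants that depend only on $N$, $\bar b$ and
$\sigma$, and in particular not on $m$.
The first order conditions are
\begin{equation*}
\nabla f_{1}(x)\;=\;\zeta'(\rho)\,(2x+\nu)\,,\qquad
\nabla f_{2}(y)\;=\;-\zeta'(\rho)\,\nu\,,
\end{equation*}
so the drift terms contribute at most $C\zeta'(\rho)$ to $J$.

For the second order terms, take an orthonormal basis
$\xi_{1},\dots,\xi_{d}$ with $\sigma(y)\xi_{1}$ parallel to $\nu$, and set
\begin{equation*}
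p_{i}\df\sigma(x)\xi_{i}\quad(i\ge1)\,,\qquad
q_{1}\df\pm\sigma(y)\xi_{1}\,,\qquad
q_{i}\df\sigma(y)\xi_{i}\quad(i\ge2)\,.
\end{equation*}
Let $\rho_{i}(s)\df\rho(x+sp_{i},\,y+sq_{i})$.
Since $\rho_{1}'(0)=(2x+\nu)\cdot p_{1}-\nu\cdot q_{1}$, we can choose
the sign of $q_{1}$ so that
\begin{equation*}
\rho_{1}'(0)^{2}\;\ge\;(\nu\cdot q_{1})^{2}
\;=\;|\sigma(y)\xi_{1}|^{2}\;\ge\;\kappa\,.
\end{equation*}
The orthogonal projection $\Pi$ onto $\nu^{\perp}$ annihilates $q_{1}$.
Hence, for either sign,
$\Pi(p_{i}-q_{i})=\Pi(\sigma(x)-\sigma(y))\xi_{i}$ for every $i$, and
(A1) gives
\begin{equation*}
\rho_{i}''(0)\;=\;2|p_{i}|^{2}+\frac{|\Pi(p_{i}-q_{i})|^{2}}{|x-y|}
\;\le\;C\,.
\end{equation*}
The second order condition in the direction $(p_{i},q_{i})$ is
\begin{equation*}
p_{i}\transp\nabla^{2}f_{1}(x)\,p_{i}+q_{i}\transp\nabla^{2}f_{2}(y)\,q_{i}
\;\le\;\zeta''(\rho)\,\rho_{i}'(0)^{2}+\zeta'(\rho)\,\rho_{i}''(0)\,.
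\end{equation*}
The left sides sum to
$\tr(a(x)\nabla^{2}f_{1}(x))+\tr(a(y)\nabla^{2}f_{2}(y))$. Therefore
\begin{equation*}
J\;\le\;\frac{\kappa}{2}\,\zeta''(\rho)+C\zeta'(\rho)
\;=\;-m\,(N-\rho)^{m-2}\Bigl(\frac{\kappa}{2}(m-1)-C(N-\rho)\Bigr)\,.
\end{equation*}
Fixing $m$ with $\frac{\kappa}{2}(m-1)\ge CN+1$ proves \eqref{E-claim}.
\end{proof}

\begin{remark}\label{R-credit}
Doubling the variables against a concave function of $|x-y|$ is the
method of \cite{IL}, and reversing $q_{1}$ is the reflection coupling of
\cite{LR}.
Functions of the form $\cV(x)+\cV(y)+\zeta(|x-y|)$ are used as distances
in \cite{EGZ}, following \cite{HM}.
They are used as barriers in \cite{Porretta}, and Step~1 below follows
the pattern of that paper.
The results of \cite{EGZ,Porretta} are stated under global conditions on
the noise and on $(b(x)-b(y))\cdot(x-y)$, which (A1)--(A3) do not supply.
What is added here is the term $|x|^{2}$ in $\rho$, which confines the
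computation to a compact set, and the choice of sign, which keeps
$\rho_{1}'(0)$ away from zero despite that term.
\end{remark}

We can now prove the main result.

\begin{theorem}\label{T-main}
Assume \textup{(A1)--(A3)}, and let
$\varphi_{0}\in C_{\cV}(\Rd)\cap C^{2}(\Rd)$.
Let $\ophi$ be the solution of \eqref{E-VI} from Lemma~\ref{L-exist}, or
any solution that satisfies \eqref{E-growth} for some $M>0$.
Let $\varphi$ be the solution of \eqref{E-RVI} given by \eqref{E-link}.
Then there are constants $c$ and $C_{0}$ such that
\begin{equation*}
\|\ophi(t,\cdot\,)-\varphi^{*}-c\|_{\cV}
+\|\varphi(t,\cdot\,)-\varphi^{*}-\beta\|_{\cV}
\;\le\;C_{0}\,\E^{-\lambda t}\qquad\forall\,t\ge0\,,
\end{equation*}
where $\lambda>0$ does not depend on $\varphi_{0}$.
\end{theorem}

\begin{proof}
Fix $0<\lambda<\min\{1,k_{1}/\Lambda\}$, and note that $\lambda<k_{1}$.

\smallskip
\noindent\emph{Step 1: the oscillation of $\varPhi$ decays.}
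We show that
\begin{equation*}
Z(t,x,y)\;\df\;\varPhi(t,x)-\varPhi(t,y)-2M\E^{-\lambda t}\,\cW(x,y)
\end{equation*}
is never positive.
By \eqref{E-growth} and \eqref{E-W1},
\begin{equation*}
Z(t,x,y)\;\le\;\frac{2Mk_{0}}{k_{1}}
-M\E^{-\lambda t}\bigl(\cV(x)+\cV(y)\bigr)\,,
\end{equation*}
so $Z$ attains its maximum over $[0,T]\times\Rd\times\Rd$ for each $T$.
Also $Z<0$ when $t=0$ or $x=y$.
At a positive maximum we would thus have $t>0$ and $x\neq y$.
Then \eqref{E-sub}, and Lemma~\ref{L-barrier} applied to
$f=\E^{\lambda t}\varPhi(t,\cdot\,)/(2M)$, would give
\begin{align*}
0\;\le\;\partial_{t}Z
&\;\le\;\cA\varPhi(t,x)+\cA(-\varPhi)(t,y)
+2M\lambda\E^{-\lambda t}\,\cW(x,y)\\[3pt]
&\;\le\;2M\E^{-\lambda t}(\lambda\Lambda-k_{1})
\bigl(\cV(x)+\cV(y)\bigr)\;<\;0\,.
\end{align*}
Hence $Z\le0$. With $K\df2M\Lambda(1+\cV(0))$, it follows that
\begin{equation}\label{E-osc}
|\varPhi(s,x)-\varPhi(s,0)|\;\le\;K\E^{-\lambda s}\,\cV(x)
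\qquad\forall\,s\ge0\,,\ x\in\Rd\,.
\end{equation}

\smallskip
\noindent\emph{Step 2: $\varPhi(s,0)$ converges.}
Fix $s\ge0$ and $T>0$, and let
$w(t,x)\df\pm(\varPhi(s+t,x)-\varPhi(s,0))$.
The inequality $w\le K\E^{-\lambda s}\theta$ holds at $t=0$ by
\eqref{E-osc}.
It also holds on $[0,T]\times\partial B_{R}$ for large $R$, because
\eqref{E-growth} bounds $w$ by $M\E^{-\lambda s}\E^{-k_{1}t}\cV$ plus a
constant, and $K>M$.
By \eqref{E-sub} and Lemma~\ref{L-comp},
\begin{equation*}
|\varPhi(s+T,0)-\varPhi(s,0)|\;\le\;K\E^{-\lambda s}\,\theta(T,0)\,.
\end{equation*}
Since $\theta(\,\cdot\,,0)$ is bounded,
$\varPhi(s,0)=c+O(\E^{-\lambda s})$ for some constant $c$.
Together with \eqref{E-osc}, this gives the estimate for $\ophi$.

\smallskip
\noindent\emph{Step 3: the relative value iteration.}
We have $\ophi(s,0)=\varPhi(s,0)=c+O(\E^{-\lambda s})$ and $\lambda<1$.
The second formula in \eqref{E-link} therefore gives
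$\varphi-\ophi=\beta-c+O(\E^{-\lambda t})$, uniformly in $x$, and the
estimate for $\varphi$ follows.
\end{proof}

\begin{remark}\label{R-ident}
The statement of \cite[Theorem~3.1]{ABK} concerns the solutions of
\eqref{E-RVI} and \eqref{E-VI} that are $O(\cV)$ on bounded time
intervals, and it presupposes that these are unique.
The solutions given by Lemma~\ref{L-exist} and \eqref{E-link} lie in this
class,\footnote{In \cite{ABK} solutions are $C^{1,2}$ up to $t=0$.
The difference between such a solution of \eqref{E-VI} and ours, extended
by zero to $t<0$, is $C^{1,2}$ by the local estimates used in
Lemma~\ref{L-exist}. So ours is then equally smooth.}
so Theorem~\ref{T-main} contains that theorem.
Uniqueness serves only to name the solution, and we do not reprove it.

The conclusion is the same if the solutions are specified by the
stochastic representation on which the proof in \cite{ABK} rests.
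There $\ophi(t,x)$ and $\varphi^{*}(x)$ are the values of the games on
$[0,t]$ with running payoff $h-\beta$ and terminal payoffs $\varphi_{0}$
and $\varphi^{*}$, respectively.
These values differ by at most $\|\varphi_{0}-\varphi^{*}\|_{\cV}$ times
the supremum of $\mathrm{E}_{x}[\cV(X(t))]$ over all controls.
That supremum is at most $\theta(t,x)$, by It\^o's formula for
$\E^{k_{1}t}\cV(X(t))$ and Fatou's lemma.
Thus \eqref{E-growth} holds, and Theorem~\ref{T-main} applies with no
appeal to uniqueness.
\end{remark}

\section{The Ergodic Isaacs Equation}
A solution of \eqref{E-Isaacs} is obtained in \cite{ABK} by the vanishing
discount method.
For completeness we show that Lemma~\ref{L-barrier} also supplies the
uniform estimate which that method requires.

\begin{theorem}
Assume \textup{(A1)--(A3)}. Then \eqref{E-Isaacs} has a solution with
$\varphi^{*}\in C_{\cV}(\Rd)\cap C^{2}(\Rd)$.
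\end{theorem}

\begin{proof}
We use the elliptic forms of the two facts in Lemma~\ref{L-exist}
\cite[Chapters~6, 9 and~11]{GT}.
For $\alpha\in(0,1]$, the equation $\cH f=\alpha f$ has a classical
solution in $B_{n}$ with zero boundary values.
Moreover, solutions of $\cH f=\alpha f+\gamma$, with $\gamma$ constant,
have interior $C^{2,1/2}$ bounds in terms of $|\gamma|$ and local bounds
on $|f|$, uniformly in $\alpha$.

By (A3), $\frac{k_{2}}{2k_{1}}(\cV+k_{0}/\alpha)$ is a supersolution of
$\cH f=\alpha f$, and $0$ is a subsolution because $h\ge0$.
Comparing on $B_{n}$ and letting $n\to\infty$, we obtain
$\psi_{\alpha}\in C^{2}(\Rd)$ with
\begin{equation*}
\cH\psi_{\alpha}\;=\;\alpha\psi_{\alpha}\,,\qquad
0\;\le\;\psi_{\alpha}\;\le\;
\frac{k_{2}}{2k_{1}}\Bigl(\cV+\frac{k_{0}}{\alpha}\Bigr)\,.
\end{equation*}
Consequently
$\psi_{\alpha}(x)-\psi_{\alpha}(y)-\frac{k_{2}}{k_{1}}\cW(x,y)$ attains
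its maximum.
If the maximum were positive, then $x\ne y$ there, and
Lemma~\ref{L-barrier} together with $0\le h\le k_{2}\cV$ would give
\begin{align*}
0\;<\;\alpha\bigl(\psi_{\alpha}(x)-\psi_{\alpha}(y)\bigr)
&\;\le\;\cA\psi_{\alpha}(x)+\cA(-\psi_{\alpha})(y)+k_{2}\cV(x)\\
&\;\le\;-k_{2}\cV(y)\,,
\end{align*}
which is impossible.
So $\|\psi_{\alpha}-\psi_{\alpha}(0)\|_{\cV}$ is bounded uniformly in
$\alpha$, as is $\alpha\psi_{\alpha}(0)$.
By the interior bounds, the pair
$(\alpha\psi_{\alpha}(0),\,\psi_{\alpha}-\psi_{\alpha}(0))$ converges to
a solution of \eqref{E-Isaacs} along some sequence $\alpha\downarrow0$.
\end{proof}

\end{document}
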